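# Local Convergence of Sensitivity-Based Distributed Programming via Cancellation of the Local Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** SBDP+ is a distributed method for non-convex, graph-structured nonlinear programs. Pierer von Esch, Völz, and Graichen proved its local linear convergence by differentiating the solution map of the local problems, analyzing a quadratic eigenvalue problem, and estimating a Lyapunov function along the iteration. We give a simpler proof. The update multiplies the local step by the Jacobian of the equations that define this step. Hence the local problems cancel to first order, and an Arrow–Hurwicz step remains. One elementary matrix lemma then gives both solvability of the local problems and stability of the iteration. The proof needs two derivatives instead of three and yields a radius of convergence that is uniform in the step size. We also correct the original Q-linear estimate, whose constant is valid asymptotically but can be exceeded at every finite iteration.

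## I. Introduction

Nonlinear programs (NLPs) in networked control, power systems, and learning often consist of many subsystems with few neighbors each. Distributed methods let every subsystem solve a small problem of its own. Their analysis must explain why these separate computations lead to a solution of the whole problem.

Methods such as ADMM [1] and ALADIN [2] coordinate the subsystems through the multipliers of consensus constraints. Sensitivity-based distributed programming (SBDP) instead adds to each local cost a linear model of its effect on the neighbors [3], [4]. It can diverge under strong coupling. Pierer von Esch, Völz, and Graichen therefore introduced SBDP+, which transforms the local step before applying it [5]. Their main result [5, Thm. 1] is local linear convergence with no bound on the coupling strength. It is restated in the survey [6], and an asynchronous form of SBDP for optimal control is studied in [7].

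The only proof of this theorem known to us is the original one. It obtains the local solution map from the basic sensitivity theorem [8] and computes its Jacobian. It then partitions the linearized iteration by active set, applies the theory of quadratic eigenvalue problems [9], and returns to the nonlinear iteration through a quartic Lyapunov estimate.

Our proof rests on one observation. At the iterate $p$, the local step $z$ solves a system $F(z,p)=0$, where $F(0,p)$ is the central Karush–Kuhn–Tucker (KKT) residual. The update direction is $\nabla_zF(z,p)\,z$, which equals $F(z,p)-F(0,p)=-F(0,p)$ to first order. Thus SBDP+ follows the negative central residual, and no derivative of the solution map has to be computed.

The closest earlier steps are the use of central and local residuals in [4, Sec. IV] and the factorization of the update matrix at the solution in [5, App. C]. Our other ingredients are classical. The limiting iteration is of Arrow–Hurwicz type [10], and its local analysis for equality constraints is found in [11] and [12, Sec. 4.4]. Lemma 1 adapts the standard eigenvector argument for saddle-point matrices [12], [13]. Multiplicative updates of inequality multipliers appear in [14]. Lemma 2 uses the implicit function argument behind [8, Thm. 3.2.2], and the last step follows the proof of Ostrowski's theorem [15, Sec. 10.1]. All these arguments are written out. Beyond elementary calculus and linear algebra, we invoke only the implicit function theorem and Lyapunov's matrix theorem.

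Sections II and III recall the problem and the method. Section IV contains the convergence result, Section V treats a weaker second-order condition, and Section VI concludes. The proofs are collected in the Appendix.

*Notation:* We write $(u,v,w)$ and $[v_i]_{i\in\mathcal V}$ for stacked column vectors, and $[\cdot]_k$ for the $k$-th entry or row. For vector-valued functions, $\nabla$ is the Jacobian. The Euclidean norm is $\|\cdot\|$, with open balls $\mathcal B_r(\cdot)$. For $X\succ0$, both $\sqrt{v^\top Xv}$ and the induced matrix norm are written $\|\cdot\|_X$. A matrix is *positive stable* if all its eigenvalues have positive real part.

## II. Problem Statement

Let the agents $i\in\mathcal V$ be the nodes of a finite undirected graph, and let $\mathcal N_i$ be the set of neighbors of $i$. Agent $i$ owns $x_i\in\mathbb R^{n_i}$, and $x_{\mathcal N_i}:=[x_j]_{j\in\mathcal N_i}$. The central NLP is

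$$
\min_x\ \sum_{i\in\mathcal V}f_i(x_i,x_{\mathcal N_i})\quad\text{s.t.}\quad g_i(x_i,x_{\mathcal N_i})=0,\quad h_i(x_i,x_{\mathcal N_i})\le0,\quad i\in\mathcal V. \tag{1}
$$

All functions are twice continuously differentiable and may be non-convex. With multipliers $\lambda_i$ and $\mu_i$, the Lagrangian is

$$
L=\sum_{i\in\mathcal V}L_i,\qquad L_i:=f_i+\lambda_i^\top g_i+\mu_i^\top h_i .
$$

Symbols without an agent index are stacked over $\mathcal V$. The primal-dual variable is $p:=(x,\lambda,\mu)$.

## III. Algorithmic Development

We first recall SBDP+ from [5] and then express it in terms of KKT residuals.

### A. Modified local NLPs

Given the current iterate $p$, agent $i$ solves

$$
\min_{s_i}\ \bar f_i(s_i)\quad\text{s.t.}\quad\bar g_i(s_i)=0,\quad\bar h_i(s_i)\le0, \tag{2}
$$

where $\bar g_i(s_i):=g_i(x_i+s_i,x_{\mathcal N_i})$, $\bar h_i(s_i):=h_i(x_i+s_i,x_{\mathcal N_i})$, and

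$$
\bar f_i(s_i):=f_i(x_i+s_i,x_{\mathcal N_i})+\frac{\rho_i}{2}\|s_i\|^2+\sum_{j\in\mathcal N_i}\nabla_{x_i}L_j(p)^\top s_i
$$

with a penalty $\rho_i\ge0$. The multipliers of (2) are $\nu_i$ and $\kappa_i$, and its Lagrangian is $\bar L_i:=\bar f_i+\nu_i^\top\bar g_i+\kappa_i^\top\bar h_i$.

### B. Primal-dual update

Call $z_i:=(s_i,\nu_i-\lambda_i,\kappa_i-\mu_i)$ the local step. With step sizes $\alpha,\beta>0$, agent $i$ adds $\alpha P_iz_i$ to $(x_i,\lambda_i,\mu_i)$, where

$$
P_i:=\begin{bmatrix}
\nabla^2_{s_is_i}\bar L_i&(\nabla_{s_i}\bar g_i)^\top&(\nabla_{s_i}\bar h_i)^\top\\
-\beta\nabla_{s_i}\bar g_i&0&0\\
-\beta K_i\nabla_{s_i}\bar h_i&0&-\beta\operatorname{diag}(\bar h_i)
\end{bmatrix} \tag{3}
$$

is evaluated at the local solution and $K_i:=\operatorname{diag}(\kappa_i)$.

### C. Residual form

Put $z:=(s,\nu-\lambda,\kappa-\mu)$, $U:=\operatorname{diag}(\mu)$, and $K:=\operatorname{diag}(\kappa)$. The equalities in the KKT conditions of (1) and (2) are $G(p)=0$ and $F(z,p)=0$, respectively, where

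$$
G(p):=\begin{bmatrix}\nabla_xL(p)\\-\beta g(x)\\-\beta Uh(x)\end{bmatrix},\qquad
F(z,p):=\begin{bmatrix}[\nabla_{s_i}\bar L_i]_{i\in\mathcal V}\\-\beta\bar g(s)\\-\beta K\bar h(s)\end{bmatrix}.
$$

Both maps are continuously differentiable. At $z=0$ we have $\nabla_{s_i}\bar L_i=\nabla_{x_i}L_i+\sum_{j\in\mathcal N_i}\nabla_{x_i}L_j=\nabla_{x_i}L$, and hence

$$
F(0,p)=G(p)\quad\text{for all }p. \tag{4}
$$

For fixed $p$, the rows of $F$ that belong to agent $i$ depend only on $z_i$, and their Jacobian is exactly (3). Therefore SBDP+ reads

$$
F(z^q,p^q)=0,\qquad p^{q+1}=p^q+\alpha\,\nabla_zF(z^q,p^q)\,z^q,\qquad q=0,1,\dots \tag{5}
$$

## IV. Algorithmic Analysis

The first part of this section states the assumptions and the matrix lemma. The second derives the convergence theorem, and the third compares it with [5].

### A. Preliminaries and optimality conditions

Fix a KKT point $p^*=(x^*,\lambda^*,\mu^*)$ of (1), so that $G(p^*)=0$, $h(x^*)\le0$, and $\mu^*\ge0$. Let $\mathcal A:=\{k:[h(x^*)]_k=0\}$. The *active constraints* are all equalities and the inequalities in $\mathcal A$. We set $\Delta p:=p-p^*$, and Landau symbols refer to $p\to p^*$. The following assumptions are those of [5], with the same numbering.

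**Assumption 1.** We have $[\mu^*]_k>0$ for $k\in\mathcal A$, and the gradients of the active constraints are linearly independent at $x^*$.

**Assumption 2.** $\nabla^2_{xx}L(p^*)\succ0$.

**Assumption 3.** $\nabla^2_{x_ix_i}L_i(p^*)+\rho_iI\succ0$ for all $i\in\mathcal V$.

**Assumption 4.** For each $i\in\mathcal V$, the gradients with respect to $x_i$ of the active constraints of agent $i$ are linearly independent at $x^*$.

With $J_g:=\nabla g(x^*)$, $J_h:=\nabla h(x^*)$, $U^*:=\operatorname{diag}(\mu^*)$, and $H^*:=\operatorname{diag}(h(x^*))$, the matrix called $A(p^*)$ in [5] is

$$
A:=\nabla G(p^*)=\begin{bmatrix}
\nabla^2_{xx}L(p^*)&J_g^\top&J_h^\top\\
-\beta J_g&0&0\\
-\beta U^*J_h&0&-\beta H^*
\end{bmatrix}. \tag{6}
$$

It has the same pattern as (3), so one lemma handles both.

**Lemma 1.** *Under Assumptions 1 and 2, $A$ is positive stable. Under Assumptions 1, 3, and 4, so is $\nabla_zF(0,p^*)$.*

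*Proof:* Appendix A.

### B. Local convergence

The second half of Lemma 1 makes the local problems solvable.

**Lemma 2.** *Let Assumptions 1, 3, and 4 hold. There are $r_1>0$ and a neighborhood $\mathcal Z$ of $0$ such that, for $p\in\mathcal B_{r_1}(p^*)$, the equation $F(z,p)=0$ has exactly one solution $z(p)\in\mathcal Z$. It satisfies $z(p)=O(\|\Delta p\|)$ and corresponds to strict local minimizers of the NLPs (2) and their multipliers.*

*Proof:* Appendix B.

A non-convex NLP (2) may have further, distant solutions. As in [5], the agents are understood to return the nearby one, that is, $z^q=z(p^q)$. Then (5) becomes $p^{q+1}=T_\alpha(p^q)$ with

$$
T_\alpha(p):=p+\alpha\nabla_zF(z(p),p)\,z(p).
$$

The next lemma removes the local problems from this map.

**Lemma 3.** *Under Assumptions 1, 3, and 4,*

$$
\nabla_zF(z(p),p)\,z(p)=-G(p)+o(\|\Delta p\|). \tag{7}
$$

*Consequently, with a remainder $e(p)=o(\|\Delta p\|)$ that does not depend on $\alpha$,*

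$$
T_\alpha(p)-p^*=(I-\alpha A)\Delta p+\alpha e(p). \tag{8}
$$

*Proof:* Appendix C.

To first order, SBDP+ is thus the Arrow–Hurwicz-type iteration

$$
x\leftarrow x-\alpha\nabla_xL(p),\qquad\lambda\leftarrow\lambda+\alpha\beta g(x),\qquad\mu\leftarrow\mu+\alpha\beta Uh(x),
$$

with all three updates made simultaneously. Neither the partition into agents nor the penalties $\rho_i$ occur here. This explains why the following theorem needs no bound on the coupling strength.

**Theorem 1.** *Let Assumptions 1 to 4 hold and let $\beta>0$. Then*

$$
\alpha_{\max}:=\min\left\{\frac{2\operatorname{Re}\zeta}{|\zeta|^2}:\ \zeta\text{ is an eigenvalue of }A\right\}>0 .
$$

*For any $\bar\alpha\in(0,\alpha_{\max})$, $Q\succ0$, and $\theta\in(0,1)$, there are $r,C_0>0$ such that the following holds for all $\alpha\in(0,\bar\alpha]$ and $p^0\in\mathcal B_r(p^*)$.*

*i) The SBDP+ iterates $p^q$ are well defined and bounded, and they converge to $p^*$.*

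*ii) The equation*

$$
(I-\alpha A)^\top\bar P(I-\alpha A)-\bar P=-Q \tag{9}
$$

*has a unique solution $\bar P\succ0$, the number $C:=\|I-\alpha A\|_{\bar P}$ is less than one, and*

$$
\|p^q-p^*\|_{\bar P}\le(C+\varepsilon_q)\,\|p^{q-1}-p^*\|_{\bar P},\qquad q\ge1, \tag{10}
$$

*with $0\le\varepsilon_q\to0$. For the same iterates, this statement remains true if $Q$ is replaced by any other positive definite matrix.*

*iii) For the given $Q$, we have $C+\varepsilon_q\le C_1:=C+\theta(1-C)\in(0,1)$ for all $q\ge1$. Thus convergence is Q-linear in $\|\cdot\|_{\bar P}$ from the first step. It is also R-linear, with*

$$
\|p^q-p^*\|\le C_0C_1^q\,\|p^0-p^*\|. \tag{11}
$$

*Proof:* Appendix D.

### C. Relation to the original theorem and proof

The number $\alpha_{\max}$ equals the step-size bound derived in [5, App. D], so every step size covered there is covered here. Moreover, $C>0$ unless $\alpha A=I$, which is excluded if $\bar\alpha\|A\|<1$.

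The statement of [5, Thm. 1] has $\varepsilon_q=0$ in (10) and chooses $r$ before $Q$. For equality-constrained quadratic programs this is correct, and our proof gives it, because $F$ and $G$ are affine and $e=0$. In general, both points must be amended as in Theorem 1.

**Example 1.** Take two neighboring agents with scalar variables and no constraints. Let $\rho_1=\rho_2=1$ and

$$
f_1=\varphi(x_2),\qquad f_2=\varphi(x_1),\qquad\varphi(t)=\tfrac12t^2-\tfrac14t^4 .
$$

Assumptions 1 to 4 hold at $p^*=0$, and $A=I$. Since $s_i=-\varphi'(x_i)$ and $P_i=1$, the iteration is

$$
x_i^{q+1}=\big(1-\alpha+\alpha(x_i^q)^2\big)x_i^q .
$$

For $\alpha\in(0,1)$ and any $Q\succ0$, we have $\bar P=Q/(2\alpha-\alpha^2)$ and $C=1-\alpha$. Let $t\ne0$ be arbitrarily small.

- From $p^0=(t,0)$, every step multiplies the error by $C+\alpha(x_1^q)^2>C$. Hence $\varepsilon_q$ cannot be omitted from (10).
- From $p^0=(t,2t)$, the vector $w=(-2,1)$ gives $w^\top p^0=0$ and $w^\top p^1=6\alpha t^3\ne0$. For $Q=ww^\top+\eta I$ with small $\eta>0$, it follows that $\|p^1\|_{\bar P}>\|p^0\|_{\bar P}$. Hence no single radius gives contraction from the first step for all $Q$.

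Table I lists what replaces each part of the original argument.

**Table I. Comparison of the two proofs.**

| Task | Proof in [5] | This paper |
|---|---|---|
| Solving the local NLPs | Basic sensitivity theorem | Lemma 1 and the implicit function theorem |
| Expanding the update | Jacobian of the solution map, from two KKT Jacobians and an inverse | Identity (4) and Taylor's theorem |
| Locating the spectrum | Active-set partition, exclusion of zero, quadratic eigenvalue problem | Lemma 1 again |
| Passing to the nonlinear iteration | Quartic Lyapunov estimate, sublevel sets, separate rate arguments | One triangle inequality |

## V. Extension Under Relaxed Second-Order Conditions

The same argument covers the variant in [5, Sec. V], where Assumption 2 is weakened as follows.

**Assumption 2.a.** $u^\top\nabla^2_{xx}L(p^*)u>0$ for all $u\ne0$ orthogonal to the active constraint gradients at $x^*$.

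For a parameter $\gamma\ge0$, Algorithm 2 of [5] adds to the update of $x_i$ the term

$$
\alpha\gamma\sum_{j\in\mathcal N_i\cup\{i\}}\Big((\nabla_{x_i}\bar g_j)^\top\nabla_{s_j}\bar g_j+(\nabla_{x_i}\bar h_j)^\top K_j^2\nabla_{s_j}\bar h_j\Big)s_j . \tag{12}
$$

Let $R:=J_g^\top J_g+J_h^\top(U^*)^2J_h$.

**Theorem 2** (cf. [5, Thm. 2]). *Let Assumptions 1, 2.a, 3, and 4 hold. For each sufficiently large $\gamma$, the conclusions of Theorem 1 hold for the iteration with the additional term (12), where $\gamma R$ is added to the upper left block of $A$.*

*Proof:* Appendix E.

As in the original proof, the step-size bound and the radius depend on $\gamma$.

## VI. Conclusion

The transformation in SBDP+ undoes the local solves to first order and leaves a primal-dual gradient step on the central problem. Local linear convergence then follows from one matrix lemma and the triangle inequality. The argument retains the regularity assumptions and step sizes of [5], requires less smoothness, and shows in which sense $\|I-\alpha A\|_{\bar P}$ bounds the rate.

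## Appendix

### A. Proof of Lemma 1

Both matrices have the form

$$
\begin{bmatrix}W&J^\top\\-DJ&E\end{bmatrix},\qquad D:=\beta\operatorname{diag}(\mathbf 1,\mu^*),\qquad E:=\beta\operatorname{diag}(0,-h(x^*)).
$$

By Assumption 1, $D_{kk}>0=E_{kk}$ for active constraints and $E_{kk}>0=D_{kk}$ for the others. In both cases $W\succ0$, and the active rows of $J$ are linearly independent. For $A$, this is Assumptions 2 and 1. For $\nabla_zF(0,p^*)$, it is Assumptions 3 and 4, because $W$ is block diagonal and rows of $J$ from different agents have disjoint supports.

Suppose that $\operatorname{Re}\zeta\le0$ and that complex vectors $u,v$ satisfy

$$
Wu+J^\top v=\zeta u,\qquad -DJu+Ev=\zeta v .
$$

For inactive $k$, the second equation gives $(E_{kk}-\zeta)[v]_k=0$, so $[v]_k=0$. For active $k$, it gives $[Ju]_k=-\zeta[v]_k/D_{kk}$. Multiplying the first equation by the conjugate transpose $u^{\mathsf H}$ therefore yields

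$$
u^{\mathsf H}Wu=\zeta\|u\|^2+\bar\zeta\sum_{k\text{ active}}\frac{|[v]_k|^2}{D_{kk}} .
$$

The right-hand side has nonpositive real part, so $u=0$. Then $J^\top v=0$, and independence of the active rows gives $v=0$. Hence $\zeta$ is not an eigenvalue. ∎

### B. Proof of Lemma 2

By (4), $F(0,p^*)=0$, and by Lemma 1, $\nabla_zF(0,p^*)$ is invertible. The implicit function theorem gives a locally unique, continuously differentiable solution $z(p)$ with $z(p^*)=0$. In particular, $z(p)=O(\|\Delta p\|)$.

For small $r_1$, continuity ensures that this solution has $[\kappa]_k>0$ for $k\in\mathcal A$, $[\bar h(s)]_k<0$ for $k\notin\mathcal A$, and $\nabla^2_{s_is_i}\bar L_i\succ0$. Together with $K\bar h(s)=0$, this gives $\kappa\ge0$ and $\bar h(s)\le0$, so all KKT conditions of (2) hold. Since $\bar L_i(\cdot,\nu_i,\kappa_i)$ is stationary at $s_i$ with positive definite Hessian, every nearby feasible $s_i'\ne s_i$ satisfies

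$$
\bar f_i(s_i')\ge\bar L_i(s_i',\nu_i,\kappa_i)>\bar L_i(s_i,\nu_i,\kappa_i)=\bar f_i(s_i).\qquad∎
$$

### C. Proof of Lemma 3

Write $z=z(p)$. Since $F(z,p)=0$ and $F(0,p)=G(p)$,

$$
\nabla_zF(z,p)\,z+G(p)=\int_0^1\big[\nabla_zF(z,p)-\nabla_zF(tz,p)\big]z\,\mathrm dt .
$$

As $p\to p^*$, the bracket tends to zero uniformly in $t$, because $\nabla_zF$ is continuous at $(0,p^*)$. With $z=O(\|\Delta p\|)$, this proves (7). Inserting $G(p)=A\Delta p+o(\|\Delta p\|)$ gives (8). ∎

### D. Proof of Theorem 1

We use only (8), the positive stability of $A$, and Lyapunov's matrix theorem [16, Chs. 12–13]. That theorem states that, for $Q\succ0$ and positive stable $A$, the equation $A^\top X+XA=Q$ has a unique solution, which is positive definite. The same holds for $X-B^\top XB=Q$ if all eigenvalues of $B$ have modulus less than one.

*1) The norm.* Positive stability gives $\alpha_{\max}>0$. For $0<\alpha\le\bar\alpha$ and every eigenvalue $\zeta$ of $A$,

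$$
|1-\alpha\zeta|^2=1-\alpha\big(2\operatorname{Re}\zeta-\alpha|\zeta|^2\big)<1 .
$$

Hence (9) has a unique solution $\bar P\succ0$. We work with $X:=\alpha\bar P$, which changes neither $C$ nor (10). In terms of $X$, equation (9) is

$$
A^\top X+XA-\alpha A^\top XA=Q .
$$

This linear system has a unique, positive definite solution at $\alpha=0$ as well. By Cramer's rule, $X$ is therefore continuous in $\alpha$ on the compact interval $[0,\bar\alpha]$. So there are $a,b,c>0$, independent of $\alpha$, with

$$
a\|v\|\le\|v\|_X\le b\|v\|\ \text{ for all }v,\qquad Q\succeq2cX .
$$

By (9), $\|(I-\alpha A)v\|_X^2=\|v\|_X^2-\alpha v^\top Qv\le(1-2c\alpha)\|v\|_X^2$. Thus $C\le1-c\alpha<1$.

*2) The iteration.* Put $C_0:=b/a$ and $\omega(p):=C_0\|e(p)\|/\|\Delta p\|$, with $\omega(p^*):=0$. Then $\omega(p)\to0$ as $p\to p^*$. Applying the triangle inequality to (8) gives

$$
\|T_\alpha(p)-p^*\|_X\le\big(C+\alpha\,\omega(p)\big)\|\Delta p\|_X,\qquad p\in\mathcal B_{r_1}(p^*). \tag{13}
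$$

Choose $\delta\in(0,r_1]$ with $\omega\le\theta c$ on $\mathcal B_\delta(p^*)$, and set $r:=\delta/C_0\le\delta$. Neither number depends on $\alpha$. On $\mathcal B_\delta(p^*)$, the factor in (13) is at most $C+\theta c\alpha\le C_1$.

Let $p^0\in\mathcal B_r(p^*)$. If $p^0,\dots,p^{q-1}\in\mathcal B_\delta(p^*)$, then (13) yields

$$
\|\Delta p^q\|\le C_0C_1^q\|\Delta p^0\|<\delta .
$$

By induction, all iterates are defined and lie in $\mathcal B_\delta(p^*)$. This proves i), iii), and (10) with $\varepsilon_q:=\alpha\,\omega(p^{q-1})\to0$. Finally, (13) holds on all of $\mathcal B_{r_1}(p^*)$ for every choice of $Q$, with the corresponding $X$, $C$, and $\omega$. Applying it to the same convergent iterates gives the last sentence of ii). ∎

### E. Proof of Theorem 2

Lemmas 2 and 3 do not use Assumption 2, so $\nabla_zF(z,p)z=-A\Delta p+o(\|\Delta p\|)$ still holds at $z=z(p)$. Take the second block row of this relation, and multiply the third by $K$. Since $K\operatorname{diag}(\bar h(s))=0$, $K\to U^*$, and $U^*H^*=0$, we obtain

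$$
(\nabla_s\bar g)\,s=-J_g\Delta x+o(\|\Delta p\|),\qquad K^2(\nabla_s\bar h)\,s=-(U^*)^2J_h\Delta x+o(\|\Delta p\|),
$$

where $\Delta x:=x-x^*$. The factors $\nabla_{x_i}\bar g_j$ and $\nabla_{x_i}\bar h_j$ tend to the corresponding blocks of $J_g$ and $J_h$. The terms (12) therefore stack to $\alpha\gamma\big(-R\Delta x+o(\|\Delta p\|)\big)$. Thus (8) holds with $W+\gamma R$ in place of $W:=\nabla^2_{xx}L(p^*)$ in (6).

It remains to see that $W+\gamma R\succ0$ for large $\gamma$, which is the classical fact [12, Lem. 3.2.1]. Otherwise, since $R\succeq0$, there are unit vectors $u_m$ with $u_m^\top(W+mR)u_m\le0$ for all $m\in\mathbb N$. A limit point $u$ satisfies $Ru=0$ and $u^\top Wu\le0$. By Assumption 1, $Ru=0$ means that $u$ is orthogonal to all active constraint gradients, which contradicts Assumption 2.a.

Appendix A now shows that the modified matrix $A$ is positive stable, and Appendix D applies unchanged. ∎
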